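# A Tight Worst-Case Trade-off Between Memory and Data in Reward-Predictive Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-predictive clustering compresses an agent's observations by repeatedly relabelling a stored data set. How to do this online was left open. We determine the worst-case cost for episodic tasks with $H$ levels in which each single refinement step can be learned in one pass over $n$ episodes. Suppose these episodes occupy $B$ bits. A learner with $S$ bits of memory, at least twice the workspace of one step, can then find the clustering from $O(n(1+\min\{H,B/S\}))$ episodes by replay.

We construct block MDPs with two actions and $4H+3$ latent states on which every learner needs this many episodes, up to a constant factor. The learner may choose its own actions, compute without limit, and return only an approximate reward predictor. The construction uses observations of about $D$ bits, with $\log D\lesssim n\lesssim D/H$. On these tasks, matching offline data efficiency takes memory proportional to the raw data set. For fixed $H$, this can be exponential in the size of the representation.

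We also show that a learner restricted to $\tau$-accurate regressions on single observations, under uniformly random actions, needs about $H/\log_2(1/\tau)$ sequential rounds. This holds with unlimited lookahead and $2^{\Omega(n)}\tau^2/H^3$ regressions per round.

## 1 Introduction

Many reinforcement learning (RL) systems keep their past observations and train on them repeatedly (Lin, 1992). When observations are large, this record can be much bigger than the model that is learned from it. An agent that builds abstractions should eventually be able to discard most of what it sees. The difficulty is that it may not yet know which part to discard.

We study this difficulty for reward-predictive representations, which retain only what is needed to predict reward sequences (Lehnert & Littman, 2020). Lehnert et al. (2022) compute such a representation by partition refinement. Each iteration labels a fixed data set with the current clusters, fits a predictor to these labels, and splits the clusters accordingly. They point out that their method needs the whole data set, and they leave an online version open.

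One online version is immediate whenever the individual prediction problems can be learned online: collect fresh data for every iteration. This multiplies the amount of data by the number of iterations. One might hope to avoid this factor by storing a compressed summary of past experience, by exploring more cleverly, or by abandoning refinement altogether.

In this article, we show that none of these options improves the worst case by more than a constant factor. We construct a family of tasks, the Register Locks, with $H$ levels, $4H+3$ latent states, and observations consisting of $D$ binary dials and a short cue. For large $D$ and $H\le D/(4\lceil\log_2 D\rceil)$, one setting of the parameters gives the following costs.

| Learner | Memory in bits | Episodes |
|---|---|---|
| Given the true latent labels | $O(H\log^2 D)$ | $O(\log D)$ |
| Refinement on a stored data set | $O(HD\log D)$ | $O(\log D)$ |
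| Refinement on fresh data | $O(H\log D+\log^2D)$ | $O(H\log D)$ |
| Any learner without labels | $S\le D\log D$ | $\Omega(H\log D)$ |
| Any learner without labels | $S\ge D\log D$ | $\Omega(\log D+HD\log^2 D/S)$ |

The first row shows that the representation itself is cheap to learn. The cost arises because the learner has to produce its own labels.

We first describe the tasks, then present a replay algorithm and show that it is optimal. Lastly, we use the same tasks to determine how many refinement rounds lookahead can save. All logarithms are in base two.

## 2 Reward-predictive representations

A clustering $c$ of the observations of a Markov decision process (MDP) is *reward-predictive* if there is a function $F$ such that, for every observation and action sequence,

$$F(c(s),a_1,\dots,a_j)=\mathbb E[(r_1,\dots,r_j)\mid s,a_1,\dots,a_j].\tag{1}$$

It is *maximally compressed* if it has as few clusters as possible. Partition refinement also enforces that observations in one cluster have the same distribution over next clusters, so that $c$ is a bisimulation (Givan et al., 2003). The two requirements lead to the same clustering in our tasks.

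### 2.1 The Register Lock task

A Register Lock holds one hidden bit, the *register*. At every step it offers a fresh random bit. The agent either *keeps* the register or *loads* the offered bit into it. At the end of the episode, the register is paid out as the reward.

Fix integers $H\ge1$, $k$, and $D$ with

$$k\ge64\qquad\text{and}\qquad 4kH\le D\le 2^k.\tag{2}$$

A task is specified by a *key* $\theta=(u_1,\dots,u_H)$, where $u_t\in\mathbb F_2^k$. Write $\theta_{\le t}=(u_1,\dots,u_t)$. A public codebook assigns a nonzero *mask* $v(\theta_{\le t})\in\mathbb F_2^D$ to every prefix, including the empty one.

An observation is $s=(t,\sigma_0,\sigma,x)$. It consists of a level $t\in\{0,\dots,H\}$, a cue $(\sigma_0,\sigma)\in\mathbb F_2\times\mathbb F_2^k$, and dials $x\in\mathbb F_2^D$. The register and, for $t\ge1$, the offered bit are

$$y^\theta(s)=(-1)^{\langle v(\theta_{\le t}),x\rangle},\qquad b^\theta(s)=(-1)^{\sigma_0+\langle u_t,\sigma\rangle}.$$

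Set $f^\theta(s,\text{keep})=y^\theta(s)$ and $f^\theta(s,\text{load})=b^\theta(s)$.

An episode starts at a uniformly random observation of level $H$, and levels count down. From level $t\ge1$, action $a$ leads to a uniformly random observation $s'$ of level $t-1$ whose register equals $f^\theta(s,a)$. Relative to the uniform distribution on that level, $s'$ has density

$$1+f^\theta(s,a)\,y^\theta(s').\tag{3}$$

From level $0$, either action gives reward $y^\theta(s)$ and leads to an absorbing terminal state. All other rewards are zero. The mask at level $0$ does not depend on the key, so the reward function is known.

The latent states are $(t,b,y)$ for $t\ge1$, the two states $(0,y)$, and the terminal state. Each emits an observation uniformly from its cluster, so the task is a block MDP (Du et al., 2019). We denote this clustering by $c^*$. It has $4H+3$ clusters and is a bisimulation by (3).

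Every distinction made by $c^*$ is needed in (1). Starting from $(t,b,y)$, always keeping gives reward $y$ on step $t+1$. Loading once and then keeping gives reward $b$ on that step. Hence $c^*$ is the maximally compressed reward-predictive clustering.

### 2.2 Choosing the masks

The masks of different prefixes are chosen to be distinct and almost linearly independent. Appendix A states this property and proves that such a codebook exists. We fix that codebook throughout.

Each mask depends on the entire prefix of the key. Knowing $u_t$ alone therefore does not tell the learner how to read the register at level $t$. This is what stops a learner from solving a few scattered levels and refining onward from all of them at once.

## 3 Online partition refinement

An *online learner with memory $S$* interacts with a task for $T$ episodes and carries at most $S$ bits from one episode to the next. Its output is determined by its final memory and its random choices. Its program, its random bits, and the description of the task class, including the codebook, are free. We place no limit on computation or on memory within an episode.

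### 3.1 Refinement with a replay buffer

Consider any class of episodic tasks whose episodes pass through levels $H,\dots,0$ and whose level-$0$ clustering is known. Write $(s_t,a_t,r_t)$ for the record at level $t$, and suppose it fits in $d$ bits. The following assumption says that a single refinement step can be carried out online.

**Assumption 1 (Streaming refinement step).** For each task and level $t$, the target clustering $c^*$ on levels at most $t$ has a canonical description. There is a routine that, for every $t\ge1$:

1. starts from the description for levels at most $t-1$;
2. makes one pass over the tuples $(s_t,a_t,r_t,c^*(s_{t-1}))$ from $n$ independent episodes with uniformly random actions;
3. returns the description for levels at most $t$ with probability at least $1-1/(3H)$.

The routine, the descriptions and their evaluation, and counters for levels and episodes together use at most $w$ bits.

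Register Locks satisfy this assumption with

$$n=6k,\qquad w=O(k^2+kH),\qquad d=D+k+2.\tag{4}$$

Once the register at level $t-1$ can be read, each load at level $t$ gives a linear equation for $u_t$. Gaussian elimination then recovers $u_t$ (Lemma 2).

**Algorithm 1: Buffered reward-predictive clustering**

1. **Input:** a buffer depth $g\in\{1,\dots,H\}$. Set $\ell=0$.
2. While $\ell<H$:
   1. Set $\ell'=\min\{\ell+g,H\}$ and collect $n$ episodes with uniformly random actions.
   2. As they arrive, run the routine for level $\ell+1$. If $g\ge2$, also store the records of levels $\ell+1,\dots,\ell'$.
   3. For $t=\ell+2,\dots,\ell'$, label the stored observations of level $t-1$ and run the routine for level $t$.
   4. Empty the buffer and set $\ell=\ell'$.
3. **Return** the clustering.

The choice $g=H$ is offline refinement on a data set of $B=nHd$ bits. The choice $g=1$ uses fresh data in every iteration.

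**Theorem 1 (Replay).** *If Assumption 1 holds and $S\ge2w$, then Algorithm 1, with a suitable $g$, uses memory $S$ and returns $c^*$ with probability at least $2/3$ after at most*

$$n\bigl(1+\min\{H,\,4B/S\}\bigr)$$

*episodes.*

### 3.2 Optimality of replay

Our lower bound asks for much less than $c^*$. Call a clustering *acceptable* for a Register Lock if it meets two conditions:

- It has at most $2^{kH/2}$ clusters.
- Some function of the first observation's cluster correctly predicts the reward for always keeping, with probability at least $3/4$.

The clustering $c^*$ is acceptable. So is any $\pm1$-valued predictor of this reward with accuracy $3/4$, viewed as a clustering with two clusters.

The argument divides the interaction into batches of $\lfloor k/8\rfloor$ episodes. At the start of a batch, some prefix of the key is known and longer prefixes are unpredictable. Two properties then hold.

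1. An $S$-bit summary of the batch carries $O(k+S/D)$ bits of information about the key. Intuitively, the term $k$ comes from the few levels next to the known prefix, while each bit about more distant levels costs about $D$ bits of memory.
2. Unpredictability can be restored after every batch by revealing more of the key. These disclosures increase the bound on the total information by only a constant factor.

An acceptable output requires $\Omega(kH)$ bits of information about the key, which leads to the main result.

**Theorem 2 (Memory–data trade-off).** *Assume (2), and draw the key uniformly. Suppose an online learner with memory $S$ outputs an acceptable clustering with probability at least $2/3$ after $T$ episodes. Then, however it chooses its actions,*

$$T\ \ge\ \max\left\{\frac k4,\ \frac{kH}{624\,\bigl(1+S/(kD)\bigr)}\right\}.$$

*Consequently, with the parameters in (4) and any $S\ge2w$, the optimal number of episodes for Register Locks is*

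$$\Theta\bigl(n(1+\min\{H,B/S\})\bigr),$$

*with absolute constants.*

Both theorems are proved in Appendix B. In particular, raising the memory from $2w$ to $kD$ bits saves only a constant factor in data. For any fixed $C$ and sufficiently large $H$, learning from $Cn$ episodes requires $\Omega(B/C)$ bits.

## 4 Learning with fewer refinement rounds

A second cost of reward-predictive clustering is that its networks are trained one after another. Successor features summarize the entire future, so one might expect longer-range targets to reduce the number of rounds substantially. We determine the possible saving on Register Locks.

Let episodes be generated with uniformly random actions. A *regression query* consists of a level $h$ and a function $Y$ from complete episodes to $[-1,1]$. A *$\tau$-accurate answer* is a function $G$ with

$$\mathbb E\bigl[(G(s_h)-\mathbb E[Y\mid s_h])^2\bigr]\le\tau^2 .$$

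In each round, the learner submits up to $Q$ queries and then receives their answers. It has no other access to the task.

The targets may depend on earlier answers and on any part of the episode. They include the coordinates of normalized successor features of the random policy, for every clustering and discount factor. Regression on an observation–action pair is obtained by multiplying the target by each action's indicator, at a constant-factor cost in accuracy.

A register value survives $j$ random actions with probability $2^{-j}$. This suggests that one round can advance by about $\log(1/\tau)$ levels. No choice of targets does better.

**Theorem 3 (Refinement rounds).** *Assume (2), let $0<\tau\le1/8$, and set $\lambda=\lceil\log(2/\tau)\rceil$.*

1. *Suppose $Q\le\tau^22^k/(400H^3)$. A learner that returns $c^*$ with probability at least $2/3$, for every key and every choice of $\tau$-accurate answers, needs at least $H/\lambda$ rounds.*
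2. *There is a learner that always returns $c^*$ after $\lceil H/(\lambda-3)\rceil$ rounds of at most $\lambda-3$ queries.*

The proof is in Appendix C. At constant accuracy, the number of rounds is therefore linear in the number of latent states. Since $k$ can be as large as $D/(4H)$, the lower bound can accommodate exponentially many parallel regressions.

## 5 Discussion

Memory lower bounds are well established for supervised learning. Raz (2016) showed that learning parities takes quadratic memory or exponentially many samples, and Raz (2017) and Garg et al. (2018) extended this to broad classes. Shamir (2014) studied learners that summarize successive batches, and Chen et al. (2022) proved memory bounds for continual learning. The closest result in form is by Brown et al. (2022). They give supervised problems on which near-optimal sample efficiency requires memory comparable to the training set, with bounds that weaken as the stream grows.

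Placing a memory-hard supervised problem in the reward function would make online clustering hard, but it would say nothing about refinement. In a Register Lock, every refinement step is cheap, and so is learning the whole representation from labels. Under Assumption 1, restricting memory to $2w$ bits costs at most a factor $H$ over the $n$ offline episodes. Theorem 2 shows that this loss occurs and determines how additional memory reduces it. We know of no earlier bound of this kind for state abstraction.

Groote et al. (2022) prove lower bounds for computing bisimulations, including in parallel, for algorithms that proceed by partition refinement. Theorem 2 does not restrict the learner's method. Assadi et al. (2024) obtain polynomial pass lower bounds for other sequential graph computations, using adversarially ordered streams whose parts are held by different players. Here every episode is a fresh interaction with all levels of the same task, so the input cannot be divided in that way.

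Our proofs adapt several earlier ideas. High moments of correlations are central to Raz (2017) and Garg et al. (2018). Lemma 4 is a prefix version of the density-restoring partition of Göös et al. (2017). Masks that depend on a whole prefix follow the idea of tree codes (Schulman, 1996). Theorem 3 uses the orthogonality argument for statistical queries (Blum et al., 1994), and Kasiviswanathan et al. (2011) used masked parities to separate adaptive from nonadaptive queries. The new ingredients are the task and the batch information bound of Lemma 3, which remains useful as the learner uncovers more of the key.

These are worst-case results for synthetic observations. Natural images may admit compact summaries that preserve every feature a learner could later need. The constant-factor bound uses a codebook obtained by the probabilistic method. The explicit codebook in Lemma 1 gives the lower bound of Theorem 2 with $D$ replaced by $\lfloor D/(kH+1)\rfloor$.

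Theorem 3 has a narrower scope than Theorem 2. It does not cover learner-selected policies or regression on pairs of observations, as used by Misra et al. (2020).

## 6 Conclusion

For episodic tasks whose individual refinement steps can be learned online, we determined the worst-case trade-off between memory and data in the parameter range (2). Partition refinement with a plain replay buffer is optimal up to a constant factor at every memory size above twice the workspace of one step. The reliance on stored experience noted by Lehnert et al. (2022) therefore cannot be removed in general without using more data.

## Appendix A: Register Lock tasks

**Definition 1 (Codebook).** A *$q$-codebook* assigns nonzero masks to prefixes, with distinct masks for distinct prefixes of the same length, and has the following property. Take any $q$ keys, allowing repetitions. Let $N_t$ be the number of their distinct prefixes of length $t$, and let $\rho_t$ be the rank over $\mathbb F_2$ of the corresponding masks. Then

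$$\sum_{t=0}^{H-1}(N_t-\rho_t)\le q.\tag{5}$$

**Lemma 1 (Codebook existence).** *Under (2), a $q$-codebook exists for $q=\lfloor D/2\rfloor$. An explicit one exists for $q=\lfloor D/(kH+1)\rfloor$.*

*Proof.* For the first claim, choose all masks independently and uniformly. Fix $q$ keys and expose the masks of their distinct prefixes of lengths $0,\dots,H-1$, one at a time. There are at most $qH$ of them.

Conditionally on the earlier masks, each mask lies in the span of the earlier masks of its level with probability at most $2^{q-D}\le2^{-D/2}$. The left side of (5) counts these events. A union bound over the keys and over sets of $q$ events shows that (5) fails with probability at most

$$2^{kHq}\,2^{qH}\,2^{-qD/2}\le2^{-q(k-1)H}<\tfrac12 .$$

There are fewer than $2^{kH+1}$ prefixes. The probability of a zero or repeated mask is therefore at most $2^{2kH+2-D}<1/2$. Some choice of masks has all the required properties.

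For the second claim, identify the prefixes of each length with distinct nonzero elements $\alpha$ of the field of size $2^{kH+1}$. Use the binary representation of $(\alpha,\alpha^2,\dots,\alpha^q)$ as the mask, padded with zeros. By the Vandermonde determinant, any set of at most $q$ such vectors is independent over the field, and hence over $\mathbb F_2$. Thus $N_t=\rho_t$. ∎

From now on $q=\lfloor D/2\rfloor$. Lemmas 3–6 use only Definition 1 and $2\le q\le2^k$, so they also apply to the explicit codebook.

**Lemma 2 (Refinement step).** *Register Locks satisfy Assumption 1 with the parameters in (4). Given the true latent labels, the key can be learned with probability at least $2/3$ from $6k$ episodes using $O(Hk^2)$ bits.*

*Proof.* Use $\theta_{\le t}$ as the description of levels at most $t$. Under uniformly random actions, each $s_t$ is uniform on its level. This follows by induction from (3), because $f^\theta(s,a)$ has mean zero for uniform $s$.

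If $a_t=\text{load}$, then

$$(-1)^{\sigma_0+\langle u_t,\sigma\rangle}=y^\theta(s_{t-1}),$$

and the right side is part of the label $c^*(s_{t-1})$. The routine maintains a basis of these equations using $O(k^2)$ bits.

A fixed wrong value of $u_t$ is contradicted by each episode with probability $1/4$. Some wrong value survives with probability at most

$$2^k(3/4)^{6k}\le2^{-k}(0.72)^k\le\frac1{3H},$$

where we used $H\le2^k$. If the true labels are supplied, all $H$ linear systems can be maintained at once. ∎

## Appendix B: Trade-off proofs

*Proof of Replay Theorem 1.* Choose

$$g=\min\bigl\{H,\max\{1,\lfloor S/(2nd)\rfloor\}\bigr\}.$$

The buffer is empty if $g=1$, and otherwise occupies at most $gnd\le S/2$ bits. Everything else fits in $w\le S/2$ bits.

The algorithm uses $n\lceil H/g\rceil$ episodes. Either $g=H$ or $g\ge\max\{1,S/(4nd)\}$, which gives the stated bound.

For each level, consider running the routine on the episodes of its stage with the true description and the true labels. With probability at least $2/3$, all $H$ of these runs succeed. In that event, induction on the level shows that they are exactly the runs made by Algorithm 1. ∎

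For the lower bound, we may fix the learner's random bits so that its success probability over a uniform key is at least $2/3$. Its actions are then determined by its observations. Rewards carry no additional information, because the reward function is known.

A *batch* consists of at most $n_0=\lfloor k/8\rfloor$ consecutive episodes. We write $I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy.

**Definition 2 (Spread distribution).** A distribution on keys is *spread beyond $\ell$* if $\theta_{\le\ell}$ is constant and, for $1\le j\le H-\ell$, every prefix of length $\ell+j$ has probability at most $2^{-kj/2}$.

The uniform distribution is spread beyond $0$.

**Lemma 3 (Batch information).** *Let $\theta\sim\pi$, where $\pi$ is spread beyond $\ell$. Let $\omega$ be a batch collected by any fixed deterministic rule for choosing actions from earlier observations in the batch. If $M=M(\omega)$ takes at most $2^S$ values, then*

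$$I(\theta;M)\le k+1+2S/q .$$

*Proof.* Define a reference distribution $U$ on batches as follows. It uses the same action rule and initial distribution as the task. Transitions from levels at most $\ell$ follow the true dynamics, which are the same for all keys in the support of $\pi$. Transitions from higher levels produce a uniform observation of the next level.

By (3), the true distribution $P_\theta$ has density

$$\Lambda_\theta(\omega)=\prod_e\prod_{t=\ell+1}^H\bigl(1+f^\theta(s_{e,t},a_{e,t})\,y^\theta(s_{e,t-1})\bigr)$$

relative to $U$, where $e$ indexes episodes. Set

$$\Gamma(\omega,\omega')=\mathbb E_{\theta\sim\pi}[\Lambda_\theta(\omega)\Lambda_\theta(\omega')],$$

and let $\|\Gamma\|_q$ be its $L^q$ norm under $U\otimes U$.

**Reduction to a moment.** Let $A$ range over the level sets of $M$ that have positive $U$-probability. Mutual information is at most the average relative entropy to any fixed distribution. Together with Jensen's inequality, this gives

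$$I(\theta;M)\le\mathbb E_\theta\sum_AP_\theta(A)\log\frac{P_\theta(A)}{U(A)}\le\log\sum_A\frac{\mathbb E_\theta [P_\theta(A)^2]}{U(A)}.$$

By Hölder's inequality,

$$\mathbb E_\theta [P_\theta(A)^2]=\mathbb E_{U\otimes U}[\Gamma\,\mathbf 1_{A\times A}]\le\|\Gamma\|_q\,U(A)^{2-2/q}.$$

Concavity gives $\sum_AU(A)^{1-2/q}\le2^{2S/q}$. Hence

$$I(\theta;M)\le\log\|\Gamma\|_q+2S/q.\tag{6}$$

**Expansion of the moment.** For independent keys $\theta^1,\dots,\theta^q\sim\pi$,

$$\|\Gamma\|_q^q=\mathbb E_{\theta^1,\dots,\theta^q}\left[\Bigl(\mathbb E_U\prod_{i=1}^q\Lambda_{\theta^i}\Bigr)^2\right].\tag{7}$$

Fix these keys and consider one transition into a level $t\in\{\ell,\dots,H-1\}$. Given the preceding history, the signs $f_i=f^{\theta^i}(s,a)$ are fixed and the next dials are uniform under $U$.

The product $\prod_i(1+f_i\,y^{\theta^i}(s'))$ equals $2^q$ if the dials satisfy a linear system of rank $\rho_t$, and equals zero otherwise. Its conditional expectation is therefore at most $2^{q-\rho_t}$. This bound holds for every history. Integrating the transitions in reverse time order gives

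$$\mathbb E_U\prod_i\Lambda_{\theta^i}\le2^{\,n_0\sum_{t=\ell}^{H-1}(q-\rho_t)}.\tag{8}$$

**Counting shared prefixes.** Set $J_1=0$. For $i>1$, let $J_i$ be the largest $j\ge0$ such that $\theta^i$ shares its first $\ell+j$ blocks with an earlier key.

The quantity $q-N_t$ counts the keys whose prefix of length $t$ has already appeared. Key $i$ is counted at no more than $1+J_i$ levels $t\ge\ell$. With (5), this yields

$$\sum_{t=\ell}^{H-1}(q-\rho_t)\le q+\sum_{i=1}^q(1+J_i)=\sum_{i=1}^q(2+J_i).\tag{9}$$

Since $\pi$ is spread and $q\le2^k$, for every $j\ge0$,

$$\Pr[J_i\ge2+j\mid\theta^1,\dots,\theta^{i-1}]\le q\,2^{-k(2+j)/2}\le2^{-kj/2}.$$

Summing over the values of $\max\{J_i,2\}$ and using $2n_0\le k/4$, we obtain

$$\mathbb E[2^{2n_0J_i}\mid\theta^1,\dots,\theta^{i-1}]\le2^{4n_0}\sum_{j\ge0}2^{(2n_0-k/2)j}\le2^{4n_0+1}.$$

Substitute (8) and (9) into (7), and apply this bound for $i=q,\dots,1$. The result is

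$$\|\Gamma\|_q^q\le2^{(8n_0+1)q}\le2^{(k+1)q}.$$

The lemma follows from (6). ∎

**Lemma 4 (Restoring spread).** *Suppose $\theta_{\le\ell}$ is constant under $\pi$. There are a function $V=V(\theta)$ and integers $j(V)\ge0$ such that, given $V$, the key is spread beyond $\ell+j(V)$, and*

$$\operatorname{Ent}(V)\le\frac k2\,\mathbb E[j(V)]+2 .$$

*Proof.* Partition the support of $\pi$ greedily. Let $R$ be the set of keys not yet assigned. Choose the largest $j\ge0$ for which some prefix of length $\ell+j$ has conditional probability at least $2^{-kj/2}$ given $R$. The value $j=0$ always qualifies. The keys in $R$ with this prefix form the next part. Let $V$ be the index of the part that contains $\theta$.

By maximality, any extension of the chosen prefix by $j'\ge1$ blocks has probability below $2^{-k(j+j')/2}$ given $R$. Its probability within the part is thus below $2^{-kj'/2}$. Each part is therefore spread as claimed.

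Let $p_i$ be the probability of part $i$, and let $p_{\ge i}=\sum_{i'\ge i}p_{i'}$. Then $p_i\ge p_{\ge i}\,2^{-kj(i)/2}$, so

$$\operatorname{Ent}(V)\le\frac k2\,\mathbb E[j(V)]+\sum_ip_i\log\frac1{p_{\ge i}} .$$

The last sum is at most $\int_0^1\log(1/z)\,dz=\log e<2$. ∎

**Lemma 5 (Information growth).** *Let the key be uniform, and let $M_i$ be the learner's memory after batch $i$. Then*

$$I(\theta;M_1,\dots,M_r)\le2r\,(k+3+2S/q).$$

*Proof.* We build records $\mathcal H_i$ and integers $\ell_i$, determined by $\mathcal H_i$, such that the key is spread beyond $\ell_i$ given $\mathcal H_i$. Start with the empty record and $\ell_0=0$.

After batch $i$, apply Lemma 4 to the distribution of the key given $(\mathcal H_{i-1},M_i)$. Call the resulting variable $V_i$. Set

$$\mathcal H_i=(\mathcal H_{i-1},M_i,V_i),\qquad\ell_i=\ell_{i-1}+j(V_i).$$

The record $\mathcal H_{i-1}$ is a function of the key and the earlier batches. It contains the learner's memory at the start of batch $i$, so it fixes the action rule and the function $M_i$. Given this record and the key, the batch has distribution $P_\theta$. Lemma 3 therefore applies conditionally on $\mathcal H_{i-1}$.

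By the chain rule and Lemma 4,

$$I(\theta;\mathcal H_r)\le r\,(k+3+2S/q)+\frac k2\,\mathbb E[\ell_r].$$

Given $\mathcal H_r$, the key has at most $2^{k(H-\ell_r)}$ possible values. Hence $I(\theta;\mathcal H_r)\ge k\,\mathbb E[\ell_r]$. Combining the two inequalities gives $I(\theta;\mathcal H_r)\le2r(k+3+2S/q)$. The record contains $M_1,\dots,M_r$, which proves the claim. ∎

**Lemma 6 (Required information).** *Let the key be uniform. If a random clustering $\hat c$ is acceptable with probability at least $2/3$, then $I(\theta;\hat c)\ge kH/4$.*

*Proof.* Fix a clustering with at most $2^{kH/2}$ clusters, and work with the uniform distribution on level $H$. Let $\Pi$ be the orthogonal projection onto functions that are constant on clusters.

If the clustering is acceptable for $\theta$, some such $\pm1$-valued function has correlation at least $1/2$ with $y^\theta$. Thus $\|\Pi y^\theta\|_2^2\ge1/4$. The functions $y^\theta$ are orthonormal because their masks are distinct, so

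$$\sum_\theta\|\Pi y^\theta\|_2^2\le\operatorname{tr}\Pi\le2^{kH/2}.$$

Each clustering is therefore acceptable for at most $2^{kH/2+2}$ keys.

If $\hat c$ and $\theta$ were independent, acceptance would have probability at most $2^{2-kH/2}$. Applying the data-processing inequality to this event gives

$$I(\theta;\hat c)\ge\frac23\Bigl(\frac{kH}2-2\Bigr)-1\ge\frac{kH}4 .\qquad∎$$

*Proof of Trade-off Theorem 2.* By (3), the observations of $T$ episodes have density at most $2^{TH}$ relative to independent uniform observations. They carry at most $TH$ bits about the key. Lemma 6 gives $T\ge k/4$.

Now divide the interaction into $r=\lceil T/n_0\rceil$ batches. The output is a function of $M_r$. Lemmas 5 and 6, together with $q\ge D/3$, give

$$\frac{kH}4\le2r\,(k+3+2S/q)\le12r\,(k+S/D).$$

Since $k\ge64$, we have $n_0\ge k/9$. Using $T\ge k/4$, it follows that $r\le9T/k+1\le13T/k$. Hence

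$$T\ge\frac{kH}{624\,(1+S/(kD))}.$$

Finally, (4) gives $n=6k$ and $6kHD\le B\le12kHD$. The two lower bounds together are $\Omega(n(1+\min\{H,B/S\}))$. Theorem 1 and Lemma 2 give the matching upper bound. ∎

## Appendix C: Refinement rounds

In this appendix, $U$ is the distribution under which all observations and actions of one episode are independent and uniform. Abbreviate $y_t=y^\theta(s_t)$, $b_t=b^\theta(s_t)$, and $f_t=f^\theta(s_t,a_t)$. Define

$$L_t=\prod_{j=1}^t(1+f_jy_{j-1}),\qquad L_0=1 .$$

The function $L_t$ depends on the key only through $\theta_{\le t}$. It is the density of the process that is uniform down to level $t$ and then follows the task.

Every single observation is uniform under this process. Hence $\mathbb E_U[YL_t\mid s_h]$ is the conditional expectation of $Y$ under it. The true regression function is the case $t=H$. Norms below are $L^2$ norms over a uniform $s_h$.

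**Lemma 7 (Hidden level).** *Fix $\theta_{\le j-1}$ and a level $h\ne j$. Let $Z$ be a function of the episode with $|Z|\le1$ that does not depend on $u_j$. Let $\varphi$ be one of $f_j$, $y_j$, or $y_jb_j$. For uniform $u_j$,*

$$\mathbb E_{u_j}\bigl\|\mathbb E_U[Z\,\varphi\,L_{j-1}\mid s_h]\bigr\|_2^2\le2^{-k}.$$

*Proof.* Under the process with density $L_{j-1}$, the pair $(s_j,a_j)$ is uniform even after conditioning on $s_h$. As $u_j$ varies, the $2^k$ functions $\varphi$ are distinct characters of $s_j$ for each action, so they are orthonormal. By Bessel's inequality, their squared conditional correlations with $Z$ sum to at most one. Average over $u_j$ and $s_h$. ∎

*Proof of Refinement Rounds Theorem 3.*

**Lower bound.** Consider a learner with $R<H/\lambda$ rounds. Fix its random bits and draw the key uniformly.

First consider an idealized interaction in which each query $(h,Y)$ of round $i$ receives the answer $\mathbb E_U[YL_{i\lambda}\mid s_h]$. With $\ell=(i-1)\lambda$, the queries of round $i$ then depend only on $\theta_{\le\ell}$. The error of an answer is

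$$\sum_{t=\ell+\lambda+1}^H\mathbb E_U[Y f_t\,y_{t-1}L_{t-1}\mid s_h].\tag{10}$$

Lemma 7 applies to every term with $t\ne h$, using $Z=Yy_{t-1}$.

If the term $t=h$ occurs, it equals

$$\sum_af^\theta(s_h,a)\,\mathbb E_U\bigl[Y\,\mathbf 1\{a_h=a\}\,y_{h-1}L_{h-1}\mid s_h\bigr].\tag{11}$$

The outer factors have absolute value one and do not affect norms. For $j=h-1,\dots,\ell+1$ in turn, substitute the identity

$$y_jL_j=y_jL_{j-1}+\mathbf 1\{a_j=\text{load}\}\,y_jb_j\,y_{j-1}L_{j-1}+\mathbf 1\{a_j=\text{keep}\}\,y_{j-1}L_{j-1}.$$

Each substitution produces two terms covered by Lemma 7 and one term that is expanded next.

The final remainder contains $y_\ell L_\ell$ and the indicator that all actions at levels $h-1,\dots,\ell+1$ are keep. Summed over $a$, its contribution to (11) has absolute value at most

$$2^{-(h-1-\ell)}\le2^{-\lambda}\le\tau/2 .$$

Apart from this remainder, (10) is a sum of at most $5H$ terms, each with expected squared norm at most $2^{-k}$. By the triangle inequality and Markov's inequality, the idealized answer fails to be $\tau$-accurate with probability at most $100H^2/(\tau^22^k)$. There are at most $QH$ queries, so all idealized answers are accurate with probability at least $3/4$.

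Define the actual answer to be the idealized one whenever it is accurate, and the exact regression function otherwise. This rule always gives valid answers. With probability at least $3/4$, the actual and idealized interactions coincide.

The idealized output depends only on $\theta_{\le R\lambda}$, so it is independent of $u_H$. The clustering $c^*$ determines the key, since $y^\theta$ is the only nonconstant character of the dials that is constant on every cluster of level $H$. The learner therefore succeeds with probability at most $1/4+2^{-k}<2/3$.

**Upper bound.** Suppose $\theta_{\le\ell}$ is known. For each $j=1,\dots,\min\{\lambda-3,H-\ell\}$, submit the query at level $\ell+j$ with target

$$Y=y_\ell\,\mathbf 1\{a_{\ell+j}=\text{load}\}\prod_{t=\ell+1}^{\ell+j-1}\mathbf 1\{a_t=\text{keep}\}.$$

Its regression function is $2^{-j}b_{\ell+j}$. Different values of $u_{\ell+j}$ give functions at distance $\sqrt2\,2^{-j}$. This exceeds $2\tau$, because $2^j\le2^{\lambda-3}<1/(2\tau)$.

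The candidate nearest to the answer is therefore correct. Each round recovers $\lambda-3$ further blocks of the key, or all that remain. After $\lceil H/(\lambda-3)\rceil$ rounds the key, and hence $c^*$, is known. ∎
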